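# A Sampling Threshold for Randomly Initialized Online PARAFAC on Incomplete Rank-One Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online PARAFAC algorithm of Mardani, Mateos and Giannakis imputes a tensor from incomplete slices that arrive one at a time. Its matrix counterpart has a conditional guarantee of global optimality, whereas the tensor guarantee stops at stationarity. This paper shows that the tensor algorithm can miss the optimum forever, even on unlimited noiseless data. The setting is a rank-one stream of $n\times n$ slices whose factors have entries of comparable magnitude, with an average of $k$ uniformly sampled entries per slice. The algorithm fits one component, starts from Gaussian factors, and uses sufficiently small steps. For non-vanishing regularization in an explicit window, and for every $k$ between $\log^6n$ and $n/\log^{16}n$, there is such a stream on which, with probability tending to one, all imputed slices have relative error $1-o(1)$. The threshold is sharp up to logarithms: if $k\ge n\log^9n$, the same tuning rule reaches constant correlation on every such stream. The matrix tracker applied to the vectorized slices reaches correlation $0.99$ once $k\ge\log^{10}n$.

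## I. Introduction

A stream of incomplete matrices can be imputed in two ways. One may vectorize the slices and track their subspace, or keep their shape and track a parallel factor (PARAFAC) model. For $n\times n$ slices, the second option stores $2n$ numbers per component instead of $n^2$. Both were developed in [1], with a ridge regression per slice followed by a stochastic gradient descent (SGD) step on the factors.

For matrices, [1] shows that limit points satisfying a spectral inequality solve the convex batch problem. For tensors, it asserts convergence to stationary points. A parameter count in [1, Sec. V-A] suggests that a long rank-$R$ stream needs only about $R$ entries per slice. The question here is how many entries the tensor algorithm needs in order to find the signal, when the number of slices is unlimited.

**Relation to prior work.** The tensor regularizer originates in [2]. The recovery guarantees for nonconvex tensor completion in [3]–[5] rely on an informative initial point, and [4] argues that sampling fluctuations can defeat a random one. Such fluctuations average out over a long stream. The closest analysis of random initialization is [6]. It treats expected costs that depend monotonically on the correlation with the signal, and on nothing else. Online SGD with small steps then succeeds after polynomially many samples. The cost studied here falls outside that class.

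Barriers and spurious minima are known in low-rank matrix problems [7]–[9], and matrix trackers have been analyzed in high dimensions [10]. To the best of my knowledge, no earlier result shows that the tensor tracker is trapped from a typical initial point, or locates the sampling rate at which this stops.

Three known ideas enter the analysis. Missing data inflate the diagonal of a sample covariance, which biases its eigenvectors [11], [12]. Fitting one nuisance parameter per sample creates effects that do not average out [13]. Finally, SGD with small steps follows its mean differential equation [14].

**Contributions.** For one component, Gaussian initialization and small steps, three results are proved.

- With non-vanishing regularization and somewhat less than one observed entry per row, the tensor tracker can remain nearly orthogonal to the signal forever (Proposition 1).
- With somewhat more than one entry per row, it reaches constant correlation (Proposition 2).
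- The vectorized tracker needs only polylogarithmically many entries in the whole slice (Proposition 1 notwithstanding); see Proposition 3.

*Notation.* Transposition and the Hadamard product are denoted by $'$ and $\odot$. Unmarked norms are Euclidean or Frobenius, $\hat a:=a/\|a\|$, and $\operatorname{cor}(a,x):=|\hat a'\hat x|$. Throughout, $L:=\log n$. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve absolute constants, and $o(1)$ refers to $n\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## II. Preliminaries and Problem Statement

### A. The two trackers

At time $t=1,2,\ldots$ one observes $\Omega_t\odot Y_t$, where $Y_t=g_t\,xy'\in\mathbb R^{n\times n}$ and $\Omega_t$ is a binary mask. With one component, Algorithm 3 of [1] reads

$$
\begin{aligned}
\gamma&=\frac{\langle\Omega_t\odot Y_t,\,ab'\rangle}{\lambda+\|\Omega_t\odot ab'\|^2},\qquad E=\Omega_t\odot(Y_t-\gamma ab'),\\
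a[t+1]&=a+\eta_t(\gamma Eb-\beta_ta),\qquad b[t+1]=b+\eta_t(\gamma E'a-\beta_tb),
\end{aligned}\tag{1}
$$

where $(a,b)=(a[t],b[t])$. The weight decay $\beta_t$ is written $\lambda_t/t$ in [1]. For constant $\beta_t=\beta$, recursion (1) is SGD on

$$
F(a,b):=\mathbb E\min_\gamma\Big[\tfrac12\|\Omega\odot(Y-\gamma ab')\|^2+\tfrac\lambda2\gamma^2\Big]+\tfrac\beta2(\|a\|^2+\|b\|^2).
$$

This is the expected per-slice cost of the batch problem (P4) in [1], with $\beta=\lambda/T$ for horizon $T$.

The matrix tracker is the unaccelerated SGD of [1, Sec. III-B], with one column $u\in\mathbb R^{n^2}$. Let $v:=\operatorname{vec}(xy')$ and $\omega_t:=\operatorname{vec}\Omega_t$. Then

$$
\gamma=\frac{g_t\,u'(\omega_t\odot v)}{\lambda+\|\omega_t\odot u\|^2},\qquad u[t+1]=u+\eta_t\big[\gamma\,\omega_t\odot(g_tv-\gamma u)-\beta_tu\big].\tag{2}
$$

### B. Assumptions

**(A1)** The factors satisfy $\frac12\le|x_i|,|y_j|\le1$. The $g_t$ are i.i.d., with $\mathbb Eg_t^2=1$ and $|g_t|\le10$. The mask entries are i.i.d. Bernoulli$(\pi)$, independent of $\{g_t\}$. Set $k:=\pi n^2$.

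**(A2)** The initial iterate has i.i.d. $\mathcal N(0,1)$ entries, independent of the data.

**(A3)** The parameters are deterministic, with $\lambda\ge n^{-10}$, $0\le\beta_t\le1$, $\sum_t\eta_t=\infty$, and $0<\eta_t\le n^{-C_0}/\log(t+1)$. Here $C_0$ is a sufficiently large absolute constant.

Assumption (A3) includes the $1/t$ schedules of [1] when their leading constant is small. The unit variance in (A2) is a normalization, because (1) is invariant under

$$
(a,b,\lambda,\beta_t,\eta_t)\mapsto(\sigma a,\sigma b,\sigma^4\lambda,\sigma^{-2}\beta_t,\sigma^2\eta_t).
$$

The scale-free strength of the regularization is therefore

$$
\nu_t:=(\lambda\beta_t^2/\pi)^{1/3}.
$$

## III. Performance Limits

### A. Permanent failure below one entry per row

**Proposition 1.** *Assume (A1)–(A3), and let $h$ be an integer with $L^6n/k\le h\le n$. Suppose that $|y_j|=1$ for all $j$, that $|x_i|=1$ for $h$ indices, and that $|x_i|=\frac12$ for the others. Set $\delta:=k^2hL^9/n^2$, and suppose*

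$$
\delta\le\lambda/k\le\tfrac12,\qquad\delta\le\nu_t\le\tfrac18\quad\text{for all }t.\tag{3}
$$

*Then w.h.p. the iterates (1) satisfy, simultaneously for all $t$,*

$$
\operatorname{cor}(a[t],x)\le L^3/\sqrt n,\qquad\operatorname{cor}(b[t],y)\le L^3/\sqrt n.\tag{4}
$$

*Moreover, every entry of $b$ with initial magnitude at least $n^{-1/2}$ keeps its initial sign.*

*If the lower bound on $\nu_t$ is dropped, these conclusions hold until $\pi\|a[t]\|^2\|b[t]\|^2$ first exceeds $2\lambda/\delta$.*

By (4), every imputed slice obeys

$$
\|Y_t-\gamma\,a[t]b'[t]\|^2\ge(1-L^{12}/n^2)\|Y_t\|^2,
$$

whatever the coefficient $\gamma$. The output is essentially no better than zero.

**Remark 1 (Two instances).** Take $\lambda=k/8$ and $\beta_t=1/(8n)$, so that $\nu_t=1/8$. With $h=\lceil L^6n/k\rceil$, condition (3) holds for large $n$ whenever

$$
L^6\le k\le n/L^{16}.
$$

With $h=n$, it holds for $L^6\le k\le\sqrt n/L^5$. In this second range, the tracker fails even when every slice is a multiple of the all-ones matrix.

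**Remark 2 (The optimum is far away).** Let $\beta$ be constant. Taking $a,b$ parallel to $x,y$ and optimizing their length gives

$$
\min F\le\tfrac32(\lambda\beta^2\|x\|^2\|y\|^2)^{1/3}\le k^{1/3}.
$$

On the other hand $F(0,0)\ge k/8$, and the proof shows that $F(a[t],b[t])\ge F(0,0)-O(1)$ for all $t$. The tracker thus achieves only a fraction $O(1/k)$ of the possible decrease from the zero estimate.

### B. Sharpness, and comparison with vectorization

**Proposition 2.** *Assume (A1)–(A3), $k\ge nL^9$, $\lambda\le k$ and $\beta_t\le1/n$. Then w.h.p. there is a time $t$ at which the iterates (1) satisfy $\operatorname{cor}(a[t],x)\ge c$ and $\operatorname{cor}(b[t],y)\ge c$, for an absolute constant $c>0$.*

**Proposition 3.** *Assume (A1)–(A3), $k\ge L^{10}$, $\lambda\le k$ and $\beta_t\le1/n^2$. Then w.h.p. there is a time $t$ at which the iterates (2) satisfy $\operatorname{cor}(u[t],v)\ge0.99$.*

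Both bounds on $\beta_t$ say that the penalty at the initial point is $O(1)$. Proposition 2 covers the tuning rule of Remark 1. For that rule, the worst-case threshold for reaching constant correlation is therefore $k=n$, up to logarithmic factors.

## IV. The Mean Dynamics

### A. Reduction to a differential equation

For a random mask, define

$$
Z:=\sum_{i,j}\Omega_{ij}a_ib_jx_iy_j,\qquad S:=\sum_{i,j}\Omega_{ij}a_i^2b_j^2,\qquad G:=\mathbb E\frac{Z^2}{\lambda+S}.
$$

For (2), replace $a_ib_j$ by the corresponding entry of $u$. Write $z$ for $(a,b)$ or $u$. In both cases the mean increment is $\eta_t(\frac12\nabla G-\beta_tz)$.

Let $s_t:=\sum_{j<t}\eta_j$, and let $\beta(s):=\beta_t$ on $[s_t,s_{t+1})$. A *perturbed trajectory* is a locally Lipschitz curve with

$$
\dot z=\tfrac12\nabla G(z)-\beta(s)z+e(s),\qquad\|e(s)\|\le n^{-20}.\tag{5}
$$

**Lemma 1.** *Under (A1)–(A3), w.h.p. there is a curve with $z(0)=z[1]$ that satisfies (5) and $\|z(s)-z[t]\|\le n^{-20}$ for $s\in[s_t,s_{t+1}]$, for as long as $\|z(s)\|\le n^{10}$.*

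It therefore suffices to study perturbed trajectories.

### B. Diagonal and off-diagonal terms

The diagonal part of $Z^2$ is $W:=\sum_{i,j}\Omega_{ij}a_i^2b_j^2x_i^2y_j^2$. Split $G=G_{\rm d}+G_{\rm o}$, where

$$
G_{\rm d}:=\mathbb E\frac W{\lambda+S}=1-\mathbb E\frac{\lambda+V}{\lambda+S},\qquad V:=S-W\in[0,S].\tag{6}
$$

The term $G_{\rm d}$ depends only on squared entries, so it carries no information about signs. Define $D_i:=\partial G_{\rm d}/\partial(a_i^2)$ and $f_i:=\frac12\partial G_{\rm o}/\partial a_i$. Then (5) becomes

$$
\dot a_i=(D_i-\beta)a_i+f_i+e_i,\tag{7}
$$

and likewise for $b$.

For $\xi\ge0$, set

$$
\Psi(\xi):=\mathbb Ee^{-\xi(\lambda+S)},\qquad\pi_\xi(u):=\frac{\pi}{\pi+(1-\pi)e^{\xi u^2}},\qquad\chi(u):=u\,\pi_\xi(u).
$$

Weighting the mask law by $e^{-\xi S}$ leaves its entries independent, with means $\pi_\xi(a_ib_j)$. Since $(\lambda+S)^{-1}=\int_0^\infty e^{-\xi(\lambda+S)}d\xi$,

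$$
\begin{gathered}
G_{\rm o}=\int_0^\infty\Psi\,(M^2-Q)\,d\xi,\qquad\frac{\partial\Psi}{\partial a_i}=-2\xi a_i\Psi\sum_j\pi_\xi(a_ib_j)b_j^2,\\
M:=\sum_{i,j}x_iy_j\chi(a_ib_j),\qquad Q:=\sum_{i,j}x_i^2y_j^2\chi(a_ib_j)^2.
\end{gathered}\tag{8}
$$

The following abbreviations will be used, along with their counterparts for $b$:

$$
\bar S:=\pi\|a\|^2\|b\|^2,\qquad\vartheta:=\frac\lambda{\lambda+\bar S},\qquad w_a:=\frac{\pi\|b\|^2}{\lambda+\bar S},\qquad\rho_a:=\sum_i\hat a_i^2x_i^2.
$$

**Lemma 2.** *Suppose $\max_{i,j}a_i^2b_j^2\le\epsilon\bar S$ with $\epsilon\le L^{-3}$, and $\bar S\le n^{13}\lambda$. Let $\zeta:=\sqrt{\epsilon L}$. Outside an event of probability $n^{-200}$,*

$$
S=\bar S(1+O(\zeta)),\qquad W=\bar S(\rho_a\rho_b+O(\zeta)).
$$

*The same holds conditionally on any one entry being observed. Consequently,*

$$
\int_0^\infty\xi^j\Psi\,d\xi=\frac{j!\,(1+O(\zeta))}{(\lambda+\bar S)^{j+1}}\qquad(0\le j\le4),\tag{9}
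$$

$$
D_i=w_a\big[x_i^2\rho_b-(1-\vartheta)\rho_a\rho_b+O(\zeta)\big].\tag{10}
$$

These formulas explain the threshold. By (10), the diagonal term moves $a$ toward the rows with the largest $|x_i|$. At a random point, the off-diagonal term amplifies the correlation at a rate about $k/n$ times as large. If $k\ll n$, the factor $a$ concentrates on the strong rows first.

Once it has done so, $V$ is negligible and (6) is concave in the squared entries of each factor, because $\lambda>0$. This equalizes their magnitudes and keeps them away from zero. Their random initial signs then cannot change. The Appendix makes this argument precise.

## V. Concluding Summary

For rank-one streams, the regularized and randomly initialized PARAFAC tracker with small steps needs about one observed entry per row of each slice in the worst case. Below that rate, more slices do not help. Vectorization costs more memory, but reduces the requirement to polylogarithmically many entries per slice.

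The results do not cover several fitted components or large steps. Permanent failure is proved only for regularization bounded below as in (3). For vanishing weight decay, such as $\beta_t\propto1/t$, only the last assertion of Proposition 1 is available. Proposition 2 gives constant correlation rather than full recovery, and the logarithmic factors have not been optimized.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Write the increment as $\eta_t(H_t(z[t])+N_t)$, where $H_t(z)=\frac12\nabla G(z)-\beta_tz$ and the $N_t$ are martingale differences. Consider the ball of radius $2n^{10}$. Since $\lambda\ge n^{-10}$, the norms of $H_t$ and $N_t$ and the Lipschitz constant of $H_t$ are at most $n^{C_1}$ there, for an absolute $C_1$. Stop the martingale on exit from this ball.

Partition the indices into consecutive blocks whose steps sum to a number in $[1,2]$. In block $m$ one has $t\ge m$, so $\sum\eta_t^2\le2n^{-C_0}/\log(m+1)$. Let $\varepsilon:=n^{-21-C_1}$, and apply the maximal Azuma inequality to each coordinate. For large $C_0$, the partial sums of $\eta_tN_t$ within block $m$ all have norm at most $\varepsilon$, except with probability $4n^2(m+1)^{-n}$. These probabilities sum to $o(1)$.

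Give the curve velocity $H_t(z[t])$ on $[s_t,s_{t+1})$. During the first unit of time of each block, add the total $\sum\eta_tN_t$ of the preceding block to this velocity. Then $\|z(s)-z[t]\|\le3\varepsilon$, and (5) holds with $\|e\|\le\varepsilon+3\varepsilon n^{C_1}$. In particular, the iterates cannot leave the larger ball while the curve is in the smaller one. ∎

*Lemma 2.* Both $S$ and $W$ are sums of independent terms in $[0,\epsilon\bar S]$, with variance at most $\epsilon\bar S^2$. Bernstein's inequality gives the concentration. Conditioning on one entry changes either sum by at most $\epsilon\bar S$. Now use

$$
\int_0^\infty\xi^j\Psi\,d\xi=j!\,\mathbb E(\lambda+S)^{-j-1},\qquad D_i=\pi\sum_jb_j^2\,\mathbb E\Big[\frac{x_i^2y_j^2}{\lambda+S}-\frac W{(\lambda+S)^2}\,\Big|\,\Omega_{ij}=1\Big].
$$

The exceptional event is negligible, since $(\lambda+\bar S)/(\lambda+S)\le2n^{13}$ always, and $\epsilon\ge1/k\ge n^{-2}$. ∎

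The same polynomial bounds make the exceptional event negligible in all expectations below.

### B. Proof of Proposition 1

Changing the signs of $x_i$ and $a_i$ together preserves the recursion and the initial law. The same is true of $y_j$ and $b_j$, so assume $x,y>0$.

Divide the coordinates of $z=(a,b)$ into three classes: the $h$ strong rows $\mathcal H$, the weak rows $\mathcal B$, and the columns $\mathcal J$. Let $\hat z:=(\hat a,\hat b)$ and $\kappa:=\pi hn$. The hypotheses give

$$
\kappa\ge L^6,\qquad\delta=\kappa L^9k/n\ge L^{21}/n,\qquad k/n\le L^{-15},\qquad h\ge L^{21}.
$$

**The initial point.** Call $i$ *regular* if $|z_i(0)|\ge n^{-1/2}$. In each class, order the positive regular entries by decreasing magnitude, and do the same for the negative ones. Pair entries of equal rank. Pair every remaining index with itself, and denote the partner of $i$ by $i^*$. Define

$$
\ell_i:=\big|\log|z_i/z_{i^*}|\big|\quad(\ell_i:=0\text{ if }i=i^*),\qquad\alpha(a):=\sum_i|a_i+a_{i^*}|,
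$$

and define $\alpha(b)$ likewise. Since $x$ and $y$ are constant on classes, $|a'x|\le\alpha(a)$ and $|b'y|\le\alpha(b)$.

W.h.p. the following hold at time zero:

- All entries have magnitude at most $2\sqrt L$.
- The squared norms of $a$, $b$ and $a_{\mathcal H}$ are $1+o(1)$ times their dimensions.
- At least a quarter of the entries in each of $\mathcal H$ and $\mathcal J$ have magnitude at least one.
- In each class, of size $N$ say,

$$
\sum_i\ell_i+\#\{i:i=i^*\}\le\sqrt N L^{3/2},\qquad\sum_{i\text{ regular}}|z_i|^{-1}\le NL^{3/2}.\tag{11}
$$

The first three are standard. For (11), let $N_\pm(q)$ count the entries of each sign with magnitude at least $e^q$. Then $\mathbb E|N_+(q)-N_-(q)|\le\sqrt{N\,\mathbb P(|z_i|\ge e^q)}$, and pairing by rank gives

$$
\sum_i\ell_i\le2\int_{-L/2}^\infty|N_+(q)-N_-(q)|\,dq.
$$

Thus $\mathbb E\sum\ell_i\lesssim\sqrt NL$. The expected number of self-paired indices is at most $2\sqrt N$, and the second sum in (11) has mean $O(NL)$. Markov's inequality proves (11).

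**The invariant region.** Fix any perturbed trajectory from such a point. Consider the maximal interval on which

$$
\begin{gathered}
\|\hat a\|_\infty^2\le L^{3/2}/h,\qquad\|\hat b\|_\infty^2\le L^{3/2}/n,\qquad\alpha(\hat a),\alpha(\hat b)\le L^{5/2},\\
\tfrac12\le\|a\|^2/\|b\|^2\le2,\qquad\lambda\le\bar S\le4\lambda/\delta.
\end{gathered}\tag{12}
$$

All these inequalities are strict initially. The following steps show that none becomes an equality. On this interval $\|z\|\le n$, $\vartheta\ge\delta/5$, and Lemma 2 applies with $\epsilon=L^{-3}$ and $\zeta=1/L$.

**(S1) The off-diagonal force is small.** Since $\pi\le\frac12$, differentiation gives $|\chi'(u)|+|u\chi''(u)|\lesssim\pi$, uniformly in $u$ and $\xi$. Hence $\chi(pq)$ is odd in each of $p,q$, with mixed derivative $O(\pi)$. Its sum over the four points $\{a_i,a_{i^*}\}\times\{b_j,b_{j^*}\}$ is a mixed difference, of size $O(\pi|a_i+a_{i^*}||b_j+b_{j^*}|)$. Similarly, $q\chi'(pq)$ is odd in $q$ with derivative $O(\pi)$. Therefore

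$$
|M|\lesssim\pi\alpha(a)\alpha(b),\qquad|\partial M/\partial a_i|\lesssim\pi\alpha(b).
$$

Also $Q\le\pi\bar S$ and $|\partial Q/\partial a_i|\lesssim\pi^2|a_i|\|b\|^2$. Equations (8) and (9) now yield

$$
\frac{|f_i|}{w_a\|a\|}\lesssim\pi\big(L^{15/2}+L^{10}|\hat a_i|\big)\lesssim\phi:=\pi L^{15/2}.
$$

The same bound holds for $b$.

Change time by $d\tau=w\,ds$, where $w:=\sqrt{w_aw_b}\asymp w_a\asymp w_b$. With $d_i:=D_i/w$, equation (7) becomes

$$
\frac{d\hat z_i}{d\tau}=(d_i-\bar d)\hat z_i+O(\phi).\tag{13}
$$

Here $\bar d$ is common to all coordinates of a factor, and equals $\sum_j\hat z_j^2d_j+O(\sqrt n\phi)$, summed over that factor. The perturbation $e$ is absorbed in $O(\phi)$, and the weight decay has cancelled.

**(S2) The weak rows lose their mass.** By (10), $d_i-d_j\ge\frac12$ for $i\in\mathcal H$ and $j\in\mathcal B$. Let $r:=\|\hat a_{\mathcal B}\|/\|\hat a_{\mathcal H}\|$. Initially $r<2\sqrt{n/h}$. While this bound holds, (13) gives

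$$
\frac{dr}{d\tau}\le-\frac r2+C\phi(\sqrt n+r\sqrt h)(1+r)\le-\frac r3+C'\sqrt n\phi.
$$

So the bound persists, and $r\le2\sqrt n\,e^{-\tau/3}+O(\sqrt n\phi)$. Since $n\phi=o(\delta)$, it follows that

$$
\|\hat a_{\mathcal H}\|_\infty\gtrsim n^{-1/2}\ \text{ always},\qquad\|\hat a_{\mathcal B}\|^2\le\delta/n\ \text{ for }\tau\ge\tau_1:=6L.\tag{14}
$$

**(S3) The diagonal term equalizes magnitudes.** Take $i,j$ in one class. Replace $(z_i^2,z_j^2)$ by $(p+q,p-q)$, where $p$ is their mean, and call the resulting value of (6) $\psi(q)$. This function is even. Hence

$$
D_i-D_j=\tfrac12(z_i^2-z_j^2)\,\psi''(q)
$$

at an intermediate point, where Lemma 2 still applies. The sums $S,V$ are affine in $q$, with slopes $S_1,V_1$, so

$$
\psi''=-2\,\mathbb E\frac{(\lambda+V)S_1^2}{(\lambda+S)^3}+2\,\mathbb E\frac{V_1S_1}{(\lambda+S)^2}.\tag{15}
$$

Let $o$ be the factor not containing $i,j$. Then $\mathbb ES_1^2=2\pi(1-\pi)\|o\|_4^4$. Furthermore, $V_1=0$ in class $\mathcal H$, $V_1=\frac34S_1$ in class $\mathcal B$, and $\mathbb EV_1^2\le2\pi\|a_{\mathcal B}\|_4^4$ in class $\mathcal J$.

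Write $d_i-d_j=-K_{ij}(\hat z_i^2-\hat z_j^2)$. Concentration and Cauchy–Schwarz in (15) give $|K_{ij}|\lesssim\|\hat o\|_4^4/\pi\le\|\hat o\|_\infty^2/\pi$. They also give

$$
\pi K_{ij}\ge c\vartheta\|\hat b\|_4^4\ \text{ in }\mathcal H,\qquad\pi K_{ij}\ge c\vartheta\|\hat a\|_4^4-C\|\hat a\|_4^2\|\hat a_{\mathcal B}\|_4^2\ \text{ in }\mathcal J.
$$

For $\tau\ge\tau_1$, (14) makes the last term negligible and gives $\|\hat a\|_4^4\gtrsim1/h$. Also $\|\hat b\|_4^4\ge1/n$.

Let $U$ be the largest $|\hat z_i|$ in the class, and put $\Gamma_{ij}:=K_{ij}U^2$. After $\tau_1$, one has $U^2\gtrsim1/h$ in $\mathcal H$ and $U^2\ge1/n$ in $\mathcal J$. Thus

$$
|\Gamma_{ij}|\lesssim L^{-3}\ \text{ always},\qquad\Gamma_{ij}\ge\Gamma_0:=c\delta/\kappa\ \text{ in }\mathcal H,\mathcal J\text{ for }\tau\ge\tau_1.\tag{16}
$$

The definition of $\delta$ ensures

$$
n\phi\lesssim\Gamma_0L^{-3/2},\qquad\Gamma_0\le L^{-6}.\tag{17}
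$$

**(S4) The weak rows stay balanced.** For $i\in\mathcal B$, equation (10) gives

$$
d_i-\bar d=-\tfrac34\frac{\|b\|}{\|a\|}\|\hat a_{\mathcal H}\|^2+O(1/L).
$$

This is at most $C/L$ always, and at most $-\frac13$ after $\tau_1$. Hence $|\hat a_i|\lesssim|\hat a_i(0)|+L\phi\lesssim\sqrt{L/n}$.

For $\Delta:=\hat a_i+\hat a_{i^*}$, equation (13) gives

$$
\frac{d\Delta}{d\tau}=\Big[\frac{d_i+d_{i^*}}2-\bar d-\frac{K_{ii^*}}2(\hat a_i-\hat a_{i^*})^2\Big]\Delta+O(\phi).
$$

The last term in the bracket is $O(L^{-3})$. Thus $|\Delta|\lesssim|\Delta(0)|+L\phi$. By (11), the weak rows contribute $O(L^2)$ to $\alpha(\hat a)$ initially. They contribute $O(L^2+Ln\phi)=O(L^2)$ at all later times.

**(S5) The other signs freeze.** Fix the class $\mathcal H$ or $\mathcal J$, of size $N$. For regular $i$, let $R_i:=U/|\hat z_i|$, so that $R_i(0)\le2\sqrt{Ln}$. Compare (13) for $i$ and for a largest coordinate $j$. Since $U\gtrsim n^{-1/2}$, almost everywhere

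$$
\frac{d\log R_i}{d\tau}\le-\Gamma_{ij}(1-R_i^{-2})+C\sqrt n\phi R_i.
$$

While $R_i\le8\sqrt{Ln}$, the last term is $o(\Gamma_0)$ by (17). Hence $\log R_i$ increases by $o(1)$ before $\tau_1$. Afterwards it decreases at rate at least $\Gamma_0/2$ whenever $R_i\ge2$. By continuity,

$$
R_i(\tau)\le\max\big\{2,\ 2R_i(0)e^{-\Gamma_0(\tau-\tau_1)_+/2}\big\}.\tag{18}
$$

In particular, regular coordinates satisfy $|\hat z_i|\gtrsim1/(n\sqrt L)$, and never change sign. A quarter of the coordinates have $R_i\le4\sqrt L$ throughout, which implies

$$
U^2\le64L/N.\tag{19}
$$

For a pair $i\ne i^*$, equation (13) gives

$$
\frac{d\ell_i}{d\tau}\le-\Gamma_{ii^*}\frac{|\hat z_i^2-\hat z_{i^*}^2|}{U^2}+C\sqrt n\phi\,(R_i+R_{i^*}).
$$

The fraction lies between $2\ell_i/\max(R_i,R_{i^*})^2$ and $2\ell_i$. Let $\bar R:=\max(R_i(0),R_{i^*}(0))$, and consider three periods.

- Up to $\tau_1$, (16) gives $\ell_i\lesssim\ell_i(0)+L\sqrt n\phi\bar R$.
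- From $\tau_1$ until $\bar Re^{-\Gamma_0(\tau-\tau_1)/2}=1$, the first term is nonpositive. By (18), $\ell_i$ increases by $O(\sqrt n\phi\bar R/\Gamma_0)$.
- Thereafter, $d\ell_i/d\tau\le-\Gamma_0\ell_i/2+C\sqrt n\phi$.

Thus $\ell_i\lesssim\ell_i(0)+\sqrt n\phi\bar R/\Gamma_0$ at all times. Partners have opposite signs, so $|\hat z_i+\hat z_{i^*}|\le U\ell_i$. Summing, and using (11), (17) and (19),

$$
\sum_i|\hat z_i+\hat z_{i^*}|\lesssim\sqrt{\frac LN}\Big(\sqrt NL^{3/2}+\frac{\sqrt n\phi}{\Gamma_0}NL^2\Big)\lesssim L^2.
$$

Together with (S4) and (19), this keeps the first line of (12) strict.

**(S6) The norms stay in range.** One has $(\mathbb EZ)^2\le\pi L^{10}\bar S$ and $\operatorname{Var}Z=(1-\pi)\rho_a\bar S$. Hence $G=O(1)$, and

$$
\Theta:=\lambda\,\mathbb E\frac{Z^2}{(\lambda+S)^2}=(1+o(1))\frac{\rho_a\lambda\bar S}{(\lambda+\bar S)^2},\qquad\tfrac14\le\rho_a\le1.
$$

Differentiating $G$ along the ray through $a$ gives $\frac12a'\nabla_aG=\Theta$. Therefore

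$$
\frac{d\log\|a\|}{ds}=(1+o(1))\frac\Theta{\|a\|^2}-\beta,
$$

where the $o(1)$ accounts for $e$. The same holds for $b$. It follows that $\|a\|^2/\|b\|^2$ moves inward at $\frac12$ and at $2$.

For $\sigma:=\bar S/\lambda$, adding the two equations yields

$$
\frac{d\log\sigma}{ds}=4\sqrt{\frac\pi\lambda}\Big[\frac{c(s)\sqrt\sigma}{(1+\sigma)^2}-\nu^{3/2}\Big],\qquad0.2\le c(s)\le1.1.
$$

This is positive at $\sigma=1$ because $\nu\le\frac18$. It is negative at $\sigma=4/\delta$ because $\nu\ge\delta$. So (12) holds forever.

Now $\operatorname{cor}(a,x)$ and $\operatorname{cor}(b,y)$ are $O(L^2/\sqrt n)$. Lemma 1 transfers these bounds and the signs to the iterates. Since $F\ge F(0,0)-G/2$, it also gives the claim in Remark 2. The condition $\nu_t\ge\delta$ was used only at the boundary $\sigma=4/\delta$, which proves the last assertion. ∎

### C. Proof of Proposition 2

Let $\mu_a:=\hat a'x$ and $\mu_b:=\hat b'y$. Define

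$$
\mu_a^*:=\sum_{l\ge0}2^{-l}\Big|\sum_ix_i^{2l+1}\hat a_i\Big|,
$$

and define $\mu_b^*$ likewise. Replace $x$ or $y$ by its negative if necessary, which leaves $G$ unchanged. Then w.h.p. the initial point has $\mu_a,\mu_b\ge1/L$ and $\mu_a^*,\mu_b^*\le L$. Its entries are at most $2\sqrt L$ in magnitude, and both squared norms are $(1+o(1))n$.

Follow a perturbed trajectory while both factors satisfy

$$
\operatorname{cor}(a,x)\le\tfrac12,\quad\tfrac n2\le\|a\|^2\le5n,\quad\|\hat a\|_\infty\le\frac L{\sqrt n},\quad\mu_a\ge\frac1{2L},\quad\mu_a^*\le L^3\mu_a.\tag{20}
$$

Here $w_a,w_b\asymp1/n$. Lemma 2 applies with $\epsilon=L^4/k$, so $n\epsilon\le L^{-5}$ and $\zeta\sqrt n\le L^{-2}$.

Both $\pi_\xi(u)$ and $\chi'(u)$ equal $\pi(1+O(\xi u^2))$. Consequently

$$
M=\pi\|a\|\|b\|\big[\mu_a\mu_b+O(\xi\bar Sn\epsilon)\big],\qquad\frac{\partial M}{\partial a_i}=\pi\|b\|\big[x_i\mu_b+O(\xi\bar S\sqrt n\epsilon)\big].
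$$

The errors are $O(\xi\bar SL^{-3})$ relative to the main terms. Insert these expressions in (8), integrate using (9), and note that $\mu_a|\hat a_i|\le L$. This gives

$$
\frac{f_i}{w_a\|a\|}=\pi\mu_a\mu_b^2\big[x_i-(1-\vartheta)\mu_a\hat a_i+O(L^{-2})\big].\tag{21}
$$

The contribution $O(\pi|\hat a_i|)$ of $Q$ is included in the error. After normalization, (7) and (10) yield

$$
\frac1{w_a}\frac{d\hat a_i}{ds}=\big[\rho_b(x_i^2-\rho_a)+O(\zeta)\big]\hat a_i+\pi\mu_a\mu_b^2\big[x_i-\mu_a\hat a_i+o(1)\big].\tag{22}
$$

Set $\Lambda:=\pi n\mu_b^2\ge L^7/4$. Summing (22) against $x_i^{2l+1}$ gives

$$
\frac{\dot\mu_a}{w_a}=\Lambda\mu_a\Big[\frac{\|x\|^2-\mu_a^2}n+o(1)\Big]+O(\mu_a^*),\qquad\frac{\dot\mu_a^*}{w_a}\le C(\mu_a^*+\Lambda\mu_a).
$$

In the second bound, the term $-\mu_a\hat a_i$ of (22) was dropped, since it only shrinks each absolute value. The fraction is at least $3/16$. Hence

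$$
\tfrac16w_a\Lambda\mu_a\le\dot\mu_a\le2w_a\Lambda\mu_a,\tag{23}
$$

and similarly for $b$. Both correlations increase, and (20) can hold for at most $O(n/L^6)$ time.

None of the last four conditions in (20) can fail first:

- By (23), $\mu_a\ge1/L$.
- Since $\dot\mu_a^*\le C\dot\mu_a$, one has $\mu_a^*\le L+C\mu_a\le(L^2+C)\mu_a$.
- By (22) and (23), $d|\hat a_i|/ds\le C(|\hat a_i|+\dot\mu_a)/n$. Thus $\|\hat a\|_\infty\lesssim\sqrt{L/n}$.
- By (21), $d\log\|a\|/ds=O(1/n)+w_a\pi\mu_a\mu_b^2(\vartheta\mu_a+o(\sqrt n))$. By (23), its integral lies between $-o(1)$ and $3\mu_a^2/n+o(1)\le\frac34+o(1)$, and $e^{3/2}<5$.

So one correlation reaches $\frac12$. Equation (23) also gives $d\mu_a^2/ds\asymp d\mu_b^2/ds$, so the other correlation is then at least an absolute constant. Lemma 1 completes the proof. ∎

### D. Proof of Proposition 3

Use time $\tau=\pi s$, and work in the region $\|u\|_\infty\le L$, $\frac12n^2\le\|u\|^2\le e^{11}n^2$. Define

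$$
m:=\hat u'\hat v,\qquad q:=\frac{\pi\|v\|^2}{\lambda+\pi\|u\|^2}\asymp1,\qquad\bar\gamma:=\frac{\pi u'v}{\lambda+\pi\|u\|^2}=O(|m|).
$$

By Bernstein's inequality, $Z/(\lambda+S)=\bar\gamma+O(L^{-7/2})$ and $S=(1+o(1))\pi\|u\|^2$, outside an event of probability $n^{-200}$. This remains true given any one observed entry. Hence, coordinatewise,

$$
\frac{du}{d\tau}=\bar\gamma(v-\bar\gamma u)+O(L^{-5/2}).\tag{24}
$$

*Leaving the uncorrelated region.* Call a perturbed trajectory *slow* if $|m|\le L^{-2}$ throughout $0\le\tau\le200L$. By (24), such a trajectory moves by $O(1/L)$ in each coordinate.

Condition on the component of $u(0)$ orthogonal to $v$. W.h.p. it has entries $O(\sqrt L)$ and squared norm $(1+o(1))n^2$. The remaining coordinate $\hat v'u(0)$ is standard Gaussian. Suppose two values of it in $[-L,L]$, at distance at least $1/n$, both admit slow trajectories.

On the segments joining these trajectories, $\bar\gamma=o(1)$ and $q=q_0+o(1)$, where $q_0:=\pi\|v\|^2/(\lambda+k)\ge1/32$. For a unit vector $p$, and $\gamma=Z/(\lambda+S)$,

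$$
\tfrac12\nabla^2G[p,p]=\mathbb E\Big[\frac{\big(p'(\omega\odot v)-2\gamma\,p'(\omega\odot u)\big)^2}{\lambda+S}-\gamma^2\|\omega\odot p\|^2\Big].
$$

The required moments are

$$
\mathbb E\big(p'(\omega\odot v)\big)^2=\pi^2(p'v)^2+O(\pi),\qquad\mathbb E\big(p'(\omega\odot u)\big)^2\lesssim\pi k,\qquad\mathbb E\|\omega\odot p\|^2=\pi.
$$

They show that $\nabla^2G/(2\pi)=q_0\hat v\hat v'+o(1)$ in operator norm. Since $\beta/\pi\le1/k$, the difference $\Delta$ of the two trajectories obeys

$$
\frac{d\Delta}{d\tau}=(q_0\hat v\hat v'+o(1))\Delta+O(n^{-18}).
$$

It starts parallel to $v$. Its orthogonal component therefore stays smaller than its parallel component, and the latter is at least $n^{-1}e^{q_0\tau/2}$. At $\tau=200L$ this exceeds $n^2$, whereas slowness gives $\|\Delta\|\le n$.

Thus the values in $[-L,L]$ that admit a slow trajectory lie in an interval of length $1/n$. W.h.p., every perturbed trajectory reaches $|m|=L^{-2}$ by time $200L$.

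*Amplification.* Say $m>0$ at that time. Equation (24) gives

$$
\frac{dm}{d\tau}=qm(1-m^2)+O(L^{-5/2}),\qquad\frac{d\log\|u\|}{d\tau}=\frac{\lambda\,qm^2}{\lambda+\pi\|u\|^2}+O(L^{-5/2}).
$$

Until $m=0.995$, it follows that $dm/d\tau\ge\frac12qm(1-m^2)$. This phase lasts $O(\log L)$ time, with $\int m\,d\tau=O(1)$ and $\int qm^2\,d\tau\le5$. Hence $\log\|u\|$ changes by between $-o(1)$ and $5+o(1)$, and $\|u\|_\infty$ grows by $O(1)$. The trajectory stays in the region and reaches $m=0.995$. Lemma 1 completes the proof. ∎
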